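\documentclass[11pt]{amsart}
\usepackage[margin=1.05in]{geometry}
\usepackage{amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Rplus}{\mathbb R_+}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\title[Strategy-Proof, Envy-Free Allocation under Concave Utilities]{Strategy-Proof, Envy-Free Allocation under Concave Utilities: Polylogarithmic Loss with Lotteries and Free Disposal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a mechanism without money for dividing $m$ goods among any number of equally entitled agents with continuous, nonnegative, concave utility functions. It outputs a lottery over feasible allocations and may leave goods unallocated. In expected utility it is exactly strategy-proof, exactly envy-free, and within a factor $O(\log^2 m)$ of Pareto efficiency and of the maximum Nash welfare. When utilities are additive over Leontief bundles, the same guarantees hold without lotteries and for arbitrary entitlements. For these three properties, and given free disposal, this answers the main open problem of Schulman and Vazirani.
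\end{abstract}

\maketitle

\section{Introduction}

A rule for dividing goods without money should ideally be strategy-proof, envy-free and Pareto efficient. Schulman and Vazirani~\cite{SV} showed that their Synchronized Greedy (SG) mechanism has all three properties when agents rank single goods lexicographically and no agent's quota exceeds the supply of any good. They also showed that SG becomes manipulable once agents rank Leontief bundles, that is, once goods can be complements. Their main open problem asks whether the properties of SG can be approximated when preferences come from utility functions.

Something must be relaxed, since by Zhou's theorem~\cite{Zhou} the three properties conflict even for linear utilities. We show that if goods may be left unallocated, it suffices to relax efficiency, by a factor polylogarithmic in the number of goods. The factor does not depend on the number of agents, and arbitrary complementarities are allowed.

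The difficulty is easiest to see in terms of menus. Strategy-proofness requires that each agent choose from a menu she cannot influence. Envy-freeness requires, in effect, that all agents choose from the same menu. Efficiency requires that this menu depend on the bids. Learning the menu from a random sample of agents reconciles the first requirement with the third. But the sampled agents must then be kept away from the menu, and they envy those who use it.

Our remedy is to give each sampled agent a \textit{veto}: nothing that she prefers to a share already available to her may be added to the menu after her bid is read. She then has no reason to lie and nobody to envy. The risk is that the vetoes leave nothing worth having. To prevent this we enlarge the menu in epochs, doubling both the sample size and the largest permitted share in each epoch. A sampled agent cannot veto many of the shares in an efficient allocation, because she could have had their average in the previous epoch. We call the result the \textit{Vetoed Menu (VM) mechanism}.

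\subsection*{Parameters of the problem}
There are $n$ agents and $m\ge2$ goods, and good $j$ has supply $q_j>0$. Agent $i$ has a publicly known entitlement $w_i>0$, where $\sum_i w_i=1$. For a set $S$ of agents let $w(S)=\sum_{i\in S}w_i$. Throughout,
\[ K=\lceil \log_2 m\rceil . \]
Unless we say otherwise there is \textit{free disposal}: goods may remain unallocated and quotas unfilled. Inequalities between vectors are coordinatewise, and $\one$ is the all-ones vector. A mechanism is \textit{strategy-proof} if a truthful bid maximizes an agent's utility whatever the others bid.

\subsection*{Preferences: Leontief bundles}
This is the model of~\cite{SV} with cardinal values in place of rankings. We are given $M$ bundles $\lambda^1,\ldots,\lambda^M\in\Rplus^m$, each with coordinate sum $1$, among them the $m$ single goods. In the \textit{non-Leontief case} there are no other bundles. Agent $i$ has a quota $r_i>0$, and $w_i=r_i/R$ where $R=\sum_i r_i$. An allocation gives her $l_{ib}\ge0$ units of bundle $b$, subject to
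\[ \sum_b l_{ib}\le r_i \quad\text{for all } i, \qquad \sum_{i,b} l_{ib}\lambda^b_j\le q_j \quad\text{for all } j. \]
She has private values $v_i\in\Rplus^M$ and utility $v_i\cdot l_i$. (Bundles are consumed as delivered, and are not taken apart.) As in~\cite{SV}, envy refers to relative shares: $l$ is \textit{envy-free} if $v_i\cdot l_i/r_i\ge v_i\cdot l_h/r_h$ for all $i,h$.

\subsection*{Preferences: general utility functions}
Here $w_i=1/n$ and there are no quotas. Agent $i$ has a private utility function $U_i\ge0$ on vectors of goods, with $U_i(0)=0$. In the \textit{divisible case}, $U_i$ is any continuous concave function on $\prod_j[0,q_j]$. In the \textit{indivisible case}, $q_j$ is an integer number of copies, an agent receives at most one copy of each good, and $U_i$ is any function of the set she receives.

In both cases a mechanism outputs a lottery over allocations, \textit{every one of which} respects the supplies. Agents evaluate lotteries by expected utility. The outcome is \textit{envy-free} if no agent prefers another agent's marginal lottery to her own.

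\subsection*{Approximate efficiency}
An \textit{alternative} for a nonempty set $S$ of agents gives each member a share, or a lottery, of the kind permitted in the model, using in total (in expectation) at most $w(S)q_j$ of each good $j$. An outcome with utilities $V_i$ is \textit{$\alpha$-efficient} if, for every $S$ and every alternative for $S$ with utilities $V'_i$,
\begin{equation}\label{eq.eff}
\prod_{i\in S}(\alpha V_i)^{w_i}\ \ge\ \prod_{i\in S}(V'_i)^{w_i}.
\end{equation}
When $S$ is the set of all agents, this says that the weighted Nash welfare is within a factor $\alpha$ of its maximum. In particular no allocation improves every agent by a factor greater than $\alpha$, which is approximate Pareto efficiency. For general $S$ it implies that no coalition can improve all of its members by a factor greater than $\alpha$ by leaving with its part of the supply. So the outcome is also in the approximate core.

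\subsection{Our results}
Each mechanism below is exactly strategy-proof and exactly envy-free, in the senses just defined.

\subsubsection*{General utility functions (lotteries, equal entitlements, free disposal)}
\begin{itemize}
\item For divisible goods and continuous concave utilities there is an $O(\log^2m)$-efficient mechanism (Theorem~\ref{thm.main}).
\item The same holds for indivisible goods and arbitrary nonnegative utilities, if every good has at least $5K$ copies (Theorem~\ref{thm.main}).
\end{itemize}

\subsubsection*{Leontief bundles (no lotteries, arbitrary quotas)}
\begin{itemize}
\item With free disposal there is a deterministic $O(\log^2m)$-efficient mechanism (Theorem~\ref{thm.leontief}). No relation between supplies and quotas is needed.
\item If $\sum_i r_i\le(1-\varepsilon)\sum_j q_j$, every quota can be filled exactly, at the cost of a further factor $1/\varepsilon$ (Theorem~\ref{thm.fill}).
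\item For values of bounded bit length, a sampled version of the first mechanism runs in polynomial time. With high probability over a one-time random choice, it is feasible at all profiles at once (Theorem~\ref{thm.time}).
\end{itemize}

Theorems~\ref{thm.leontief} and~\ref{thm.main} are the main results. We add a new analysis of a known mechanism for the non-Leontief case with equal quotas $r\le\min_jq_j$ and free disposal. There the factor is $2$, and no coalition can make all of its members better off by lying (Theorem~\ref{thm.two}).

\subsection{Literature}
Competitive equilibrium from equal incomes is efficient and envy-free~\cite{Varian,HZ}, but it is manipulable. For matching markets, Tr\"obst and Vazirani~\cite{TV} show that Nash bargaining is efficient, and is envy-free and incentive compatible up to a factor $2$. Garg, Tao and V\'egh~\cite{GTV} show that the probabilistic serial rule~\cite{BM}, which SG extends, approximates Nash welfare within $\ln n+1$. For general concave utilities they compute a nearly envy-free allocation with nearly half the optimal Nash welfare. None of these results provides exact strategy-proofness.

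The closest earlier work is that of Cole, Gkatzelis and Goel~\cite{CGG}. Their Partial Allocation mechanism also discards goods. For homogeneous utilities it is strategy-proof and gives each agent at least a $1/e$ fraction of her utility in the Nash optimum, a smaller loss than ours. They prove it envy-free for linear utilities and for utilities given by a single Leontief bundle. It is not envy-free in relative shares when entitlements differ: with one good and entitlements $1/3$ and $2/3$, the agents keep the fractions $4/9$ and $1/\sqrt3$ of their proportional shares. For a single Leontief bundle per agent, Dominant Resource Fairness~\cite{DRF} has all three properties exactly. Abebe, Cole, Gkatzelis and Hartline~\cite{ACGH} combine Partial Allocation with sampling to obtain a strategy-proof matching mechanism that discards nothing; they do not establish envy-freeness.

For general preferences over bundles, incentive guarantees that accompany fairness and efficiency have mostly been approximate ones for large markets~\cite{Budish,NPV,AB}. A recent example is the work of Echenique, Erlanson and Vakarova~\cite{EEV}. Equal division is strategy-proof and envy-free, but loses a factor $m$ when $m$ agents want $m$ different goods. We know of no earlier mechanism for general concave utilities, or for values over several Leontief bundles, that has both properties exactly and a subpolynomial loss.

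Several of our tools are borrowed. Learning prices from sampled bidders is the idea of random sampling auctions~\cite{GHKSW}. Prices exponential in the load come from online routing~\cite{AAP}, and Krysta and V\"ocking~\cite{KV} drive such prices by purchases that need not be delivered. Using the state of an online algorithm at a random time is a standard device of learning theory~\cite{HW}. Randomized rounding with extra cancellations that preserve truthfulness appears in~\cite{APTT}. What we add is the veto, and the proof that vetoes remove little from the menu (Lemma~\ref{lem.rich}).

\section{The Vetoed Menu Mechanism}

We describe the mechanism in a form that covers all of our models. Let $X$ be a compact convex set containing $0$ in a real Hausdorff topological vector space. Its points are called \textit{shares}. A continuous linear map $a$, with $a(X)\subseteq\Rplus^m$, measures consumption: agent $i$ with share $x$ uses the fraction $w_ia_j(x)$ of the supply of good $j$. Thus $a(x)\le\one$ means that $x$ could be given to everyone.

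Agent $i$ bids a continuous linear functional $u_i$, which is allowed to take negative values. For each such $u$ and each nonempty compact $B\subseteq X$, fix in advance a point $d(u,B)$ that maximizes $u$ over $B$.

A \textit{run} of the mechanism has epochs $k=1,\ldots,K$, and epoch $k$ has steps $t=1,\ldots,2^k$. The run is controlled by a \textit{seed}, which consists of the following independent random choices:
\begin{itemize}
\item for each step $(k,t)$, an agent $i(k,t)$, equal to $i$ with probability $w_i$;
\item for each epoch $k$, an index $\tau_k$, uniform in $\{1,\ldots,2^k\}$.
\end{itemize}

The run maintains a weight $W_j$ for each good, initially $1$, and a set $H$ of \textit{consulted} agents, initially empty. Each $h\in H$ has a \textit{level} $\rho_h$. The run begins by \textit{posting} the offer
\[ P_0=\{x\in X:\ a(x)\le\one\}. \]
Step $(k,t)$ then proceeds as follows.
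\begin{enumerate}
\item Set prices $p_j=W_j/\sum_{j'}W_{j'}$ and form the offer
\[ B_{k,t}=\{x\in X:\ a(x)\le2^k\one,\quad p\cdot a(x)\le1,\quad u_h(x)\le\rho_h\text{ for all }h\in H\}. \]
We call these constraints the \textit{cap}, the \textit{budget} and the \textit{vetoes}. If $t=\tau_k$, post this offer: $P_k=B_{k,t}$.
\item Let $i=i(k,t)$. If $i\in H$, set $y_{k,t}=0$. Otherwise add $i$ to $H$ and set
\[ y_{k,t}=d(u_i,B_{k,t}),\qquad \rho_i=\max_{x\in P_{k-1}}u_i(x). \]
\item Multiply each $W_j$ by $1+2^{-k}\lfloor a_j(y_{k,t})\rfloor$.
\end{enumerate}
The share $y_{k,t}$ only moves the prices; it is not delivered. By induction every level is nonnegative, and every offer is compact, convex and contains $0$.

A posted offer is \textit{open} to agent $i$ if $i\notin H$ at the moment it is posted. In particular $P_0$ is open to everyone. At the end of the run, agent $i$ is assigned
\[ x_i=d(u_i,P_k), \]
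where $P_k$ is the offer open to her on which $u_i$ has the largest maximum (the earliest one, in case of a tie).

The output of VM is the average over the finitely many seeds,
\[ \bar x_i=\E\, x_i\in X. \]
This output can exceed the supplies, by a factor $O(K)$. Sections~\ref{sec.leontief} and~\ref{sec.general} turn it into a feasible outcome.

\section{Properties of the Vetoed Menu Mechanism}

\subsection{Strategy-Proofness}

\begin{theorem}\label{thm.sp}
Fix the seed and the bids of the agents other than $i$. Then bidding $u_i$ maximizes $u_i(x_i)$. Hence it also maximizes $u_i(\bar x_i)$.
\end{theorem}

\begin{proof}
The seed alone determines when, if ever, $i$ joins $H$. Her bid is not read before that time. So the offers open to her do not depend on her bid. Any bid gives her a point of their union, and a truthful bid gives her the best one.
\end{proof}

\subsection{Envy-Freeness}
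Although the agents have different offers open to them, each does as well as if all were open.

\begin{theorem}\label{thm.ef}
For every seed and every agent $i$,
\begin{equation}\label{eq.common}
u_i(x_i)=\max\{u_i(x):\ x\in P_0\cup\cdots\cup P_K\}.
\end{equation}
Hence $u_i(x_i)\ge u_i(x_h)$ and $u_i(\bar x_i)\ge u_i(\bar x_h)$ for all $i,h$.
\end{theorem}

\begin{proof}
If $i$ is never consulted, all posted offers are open to her. Otherwise suppose she joins $H$ in epoch $k$. Then $P_{k-1}$ is open to her, so $u_i(x_i)\ge\rho_i$. Every posted offer that is not open to her is subject to her veto $u_i(x)\le\rho_i$. This proves \eqref{eq.common}. The rest follows because $x_h$ lies in a posted offer.
\end{proof}

\subsection{Consumption of Goods}
This is the only property that uses the distribution of the seed.

\begin{theorem}\label{thm.load}
For all bids, $\sum_i w_i\,a(\bar x_i)\le 4.5K\,\one$.
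\end{theorem}

\begin{proof}
We first bound the undelivered shares $y_{k,t}$, for an arbitrary seed. By the budget constraint, step $(k,t)$ multiplies $\sum_jW_j$ by at most
\[ 1+2^{-k}\,p\cdot a(y_{k,t})\le1+2^{-k}. \]
An epoch therefore multiplies this sum by at most $e$, and at the end of the run $W_j\le me^K$ for each $j$.

By the cap, $2^{-k}\lfloor a_j(y_{k,t})\rfloor$ lies in $[0,1]$. Since $1+\theta\ge2^\theta$ on that interval, the final weights satisfy
\[ \sum_{k,t}2^{-k}\lfloor a_j(y_{k,t})\rfloor\le\log_2W_j\le K+K\log_2e. \]
Removing the floors adds at most $1$ per epoch, so
\begin{equation}\label{eq.virtual}
\sum_{k,t}2^{-k}a(y_{k,t})\le(2+\log_2e)K\,\one\le3.5K\,\one.
\end{equation}

Let $H_{k,t}$ be the set $H$ at the start of step $(k,t)$, and let
\[ D_{k,t}=\sum_{i\notin H_{k,t}}w_i\,a\bigl(d(u_i,B_{k,t})\bigr). \]
Each $x_i$ equals $d(u_i,P_k)$ for some offer $P_k$ open to $i$. Consumption is nonnegative, and $a\le\one$ on $P_0$. Hence
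\begin{equation}\label{eq.real}
\sum_iw_i\,a(x_i)\le\one+\sum_{k=1}^KD_{k,\tau_k}.
\end{equation}

The agent $i(k,t)$ is independent of the pair $(H_{k,t},B_{k,t})$, so $\E D_{k,t}=\E\,a(y_{k,t})$. The offer $P_k$ is not used until epoch $k$ is over, so $\tau_k$ is independent of $D_{k,1},\ldots,D_{k,2^k}$. Therefore
\[ \E D_{k,\tau_k}=2^{-k}\sum_t\E D_{k,t}=2^{-k}\sum_t\E\,a(y_{k,t}). \]
Taking expectations in \eqref{eq.real} and using \eqref{eq.virtual} gives the bound $1+3.5K\le4.5K$.
\end{proof}

\subsection{Approximate Efficiency}
The next lemma is the center of the argument. It says that the last posted offer contains most of the shares of \textit{every} allocation that uses a small enough fraction of the supplies.

\begin{lemma}\label{lem.rich}
Fix any bids and any seed. Let $S$ be a set of agents, let $\delta>0$, and let $z_i\in X$, $i\in S$, satisfy $\sum_{i\in S}w_i\,a(z_i)\le\delta\one$. Then
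\[ w(\{i\in S:\ z_i\notin P_K\})\le(3K+1)\delta\le4K\delta. \]
\end{lemma}

\begin{proof}
For $k\ge1$ let $p^k$ be the price vector of $P_k$. Put $G_0=S$, and let $G_k$ consist of those $i\in G_{k-1}$ for which
\begin{itemize}
\item[(a)] $p^k\cdot a(z_i)\le1$, and
\item[(b)] $u_h(z_i)\le\rho_h$ for every $h$ who joins $H$ in epoch $k$.
\end{itemize}
For nonempty $A\subseteq S$ let $z_A=\frac1{w(A)}\sum_{i\in A}w_iz_i$, a point of $X$. We claim that for $0\le k\le K$,
\begin{equation}\label{eq.average}
A\subseteq G_k\ \text{ and }\ w(A)\ge2^{-k}\delta\quad\Longrightarrow\quad z_A\in P_k.
\end{equation}
Indeed $a(z_A)\le(\delta/w(A))\one\le2^k\one$, so $z_A$ meets the cap. For $k=0$ nothing more is required. For $k\ge1$, the vetoes in $P_k$ belong to agents who joined $H$ in epochs $1,\ldots,k$. Every $z_i$ with $i\in G_k$ satisfies these vetoes and the budget of $P_k$. These constraints are linear, so $z_A$ satisfies them too.

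Now we bound $w(G_{k-1}\setminus G_k)$. The coordinates of $p^k$ sum to $1$, so $\sum_{i\in S}w_i\,p^k\cdot a(z_i)\le\delta$. The agents who fail (a) thus have weight at most $\delta$.

Suppose $h$ joins $H$ in epoch $k$, and let $A=\{i\in G_{k-1}:u_h(z_i)>\rho_h\}$. If $w(A)\ge2^{-(k-1)}\delta$, then $z_A\in P_{k-1}$ by \eqref{eq.average}, while $u_h(z_A)>\rho_h$. This contradicts the definition of $\rho_h$. So $w(A)<2^{-(k-1)}\delta$. At most $2^k$ agents join $H$ in epoch $k$, and so the members of $G_{k-1}$ who fail (b) have weight at most $2\delta$.

Summing over the epochs gives $w(S\setminus G_K)\le3K\delta$. If $i\in G_K$, then $z_i$ can miss $P_K$ only by violating the cap, in which case $\sum_ja_j(z_i)>2^K\ge m$. Since $\sum_{i\in S}w_i\sum_ja_j(z_i)\le m\delta$, such agents have weight at most $\delta$.
\end{proof}

\begin{theorem}\label{thm.eff}
Let $S$ be a nonempty set of agents, and let $z_i\in X$, $i\in S$, satisfy $\sum_{i\in S}w_i\,a(z_i)\le w(S)\one$. Then there are numbers $\gamma_i\in(0,1]$ such that
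\[ u_i(\bar x_i)\ge\gamma_i\,u_i(z_i)\quad\text{for all }i\in S,\qquad\text{and}\qquad\prod_{i\in S}(4eK\gamma_i)^{w_i}\ge1. \]
This remains true if $\bar x$ is the average of $x$ under any other distribution on seeds.
\end{theorem}

\begin{proof}
Fix a seed and write $s=w(S)$. For $\sigma\ge1$, apply Lemma~\ref{lem.rich} to the shares $z_i/\sigma$ with $\delta=s/\sigma$. It shows that the agents with $z_i/\sigma\notin P_K$ have weight at most $4Ks/\sigma$. For large $\sigma$ there are therefore no such agents. As $P_K$ is closed, there is a least $\sigma_i\ge1$ with $z_i/\sigma_i\in P_K$. Then
\[ \sum_{i\in S}w_i\ln\sigma_i=\int_1^\infty w(\{i\in S:\sigma_i>\sigma\})\,\frac{d\sigma}\sigma
\le s\int_1^\infty\min\Bigl\{1,\frac{4K}\sigma\Bigr\}\frac{d\sigma}\sigma=s\ln(4eK). \]
By \eqref{eq.common}, $u_i(x_i)\ge u_i(z_i)/\sigma_i$. Now average over seeds and put $\gamma_i=\E[1/\sigma_i]$. The first conclusion is immediate. The second follows from Jensen's inequality, $\ln\gamma_i\ge-\E\ln\sigma_i$.
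\end{proof}

\section{Leontief Bundles}\label{sec.leontief}

In this section a share lists the quantity of each bundle per unit of quota. Writing $|x|=\sum_bx_b$, we take
\[ X=\{x\in\Rplus^M:\ |x|\le1\},\qquad a_j(x)=\frac R{q_j}\sum_bx_b\lambda^b_j. \]
If agent $i$ receives $r_ix$, she uses the quantity $q_jw_ia_j(x)$ of good $j$, as the definition of $a$ requires. We let $d(u,B)$ be the lexicographically least maximizer.

\subsection{A Deterministic Mechanism}

\begin{theorem}\label{thm.leontief}
In the Leontief model with free disposal, for arbitrary supplies and quotas, there is a deterministic mechanism that is strategy-proof, envy-free and $55K^2$-efficient.
\end{theorem}

\begin{proof}
Run VM with the bids $u_i(x)=v_i\cdot x$, and allocate
\[ l_i=\frac{r_i}{5K}\,\bar x_i. \]
The quotas are respected because $\bar x_i\in X$, and the supplies are respected by Theorem~\ref{thm.load}. Strategy-proofness and envy-freeness follow from Theorems~\ref{thm.sp} and~\ref{thm.ef}.

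If $l'$ is an alternative for $S$, the shares $z_i=l'_i/r_i$ satisfy the hypothesis of Theorem~\ref{thm.eff}. So $v_i\cdot l_i\ge\gamma_i\,(v_i\cdot l'_i)/(5K)$ for $i\in S$. This gives \eqref{eq.eff} with $\alpha=20eK^2<55K^2$.
\end{proof}

\subsection{Filling the Quotas}
In~\cite{SV} agent $i$ must receive exactly $r_i$ units. We can meet this requirement when there is some surplus.

\begin{theorem}\label{thm.fill}
In the Leontief model let $Q=\sum_jq_j$, and suppose $R\le(1-\varepsilon)Q$ with $0<\varepsilon<1$. There is a deterministic mechanism that fills every quota exactly and is strategy-proof, envy-free and $(55K^2/\varepsilon)$-efficient.
\end{theorem}

\begin{proof}
Let $f\in X$ contain the quantity $q_j/Q$ of each single good $j$ and nothing else, so that $|f|=1$. Run VM with the bids $u_i(x)=v_i\cdot x-|x|\,(v_i\cdot f)$. With $\theta=\varepsilon/(5K)$, allocate
\[ l_i=r_i\bigl(\theta\bar x_i+(1-\theta|\bar x_i|)f\bigr). \]
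Then $|l_i|=r_i$. Summed over the agents, the first terms use at most $\varepsilon q_j$ of good $j$, by Theorem~\ref{thm.load}. The second terms use at most $Rq_j/Q\le(1-\varepsilon)q_j$.

For all $i,h$ we have $v_i\cdot l_h/r_h=v_i\cdot f+\theta\,u_i(\bar x_h)$. Theorems~\ref{thm.sp} and~\ref{thm.ef} therefore give strategy-proofness and envy-freeness. Finally, with $z_i$ and $\gamma_i$ as in the previous proof,
\[ v_i\cdot l_i/r_i\ \ge\ v_i\cdot f+\theta\gamma_i\bigl(v_i\cdot z_i-|z_i|\,(v_i\cdot f)\bigr)\ \ge\ \theta\gamma_i\,(v_i\cdot z_i). \]
This gives \eqref{eq.eff} with $\alpha=4eK/\theta<55K^2/\varepsilon$.
\end{proof}

\subsection{Running Time}
Averaging over all seeds takes exponential time. A polynomial number of seeds, drawn once before any bids are made, is enough with high probability.

\begin{theorem}\label{thm.time}
Suppose the supplies, quotas and bundles are rational, and all values and bids are integers in $[0,2^\beta)$. Let $0<\delta<1$. In the mechanism of Theorem~\ref{thm.leontief}, replace $\bar x$ by the average of $x$ over
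\[ N=\bigl\lceil8m^2\bigl(nM\beta+\ln(m/\delta)\bigr)\bigr\rceil \]
independent seeds. Whatever seeds are drawn, the resulting rule is strategy-proof and envy-free, satisfies \eqref{eq.eff} with $\alpha=55K^2$, and runs in time polynomial in $N$ and the input length. With probability at least $1-\delta$, it respects the supplies at every profile of bids.
\end{theorem}

\begin{proof}
Theorems~\ref{thm.sp}, \ref{thm.ef} and~\ref{thm.eff} hold for any distribution on seeds, which gives the first three properties.

Fix a profile and a good $j$. In a single run $\sum_iw_ia_j(x_i)$ lies in $[0,2m]$, by the caps. Its mean is at most $4.5K$. By Hoeffding's inequality, its average over $N$ runs exceeds $5K$ with probability at most $e^{-N/(8m^2)}$. A union bound over the $m$ goods and the $2^{nM\beta}$ profiles gives the last assertion.

A run has fewer than $4m$ steps, and makes $O(m+nK)$ linear optimizations over offers. It remains to bound the lengths of the numbers in these linear programs. Each $W_j$ is a product of fewer than $4m$ rationals of length $O(K)$. So the constraint matrices have entries of polynomial length. Clear the denominators in all constraints other than the vetoes, whose coefficients are already integers. The levels occur only on the right-hand sides. By Cramer's rule, each new level multiplies the common denominator of the levels by at most one subdeterminant of a constraint matrix. There are fewer than $4m$ levels, each at most $2^\beta$, so they too have polynomial length.
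\end{proof}

\section{General Utility Functions}\label{sec.general}

Expected utility is linear in the lottery, so VM applies when shares are lotteries. It controls only expected consumption, however. We need an outcome that is always feasible, and we must obtain it without disturbing any agent's comparisons.

Rescale each good so that its supply is $1$. We regard a measure of total mass at most $1$ as a lottery, in which the missing mass is placed on the empty bundle.

\begin{lemma}\label{lem.round}
Let $\mu_1,\ldots,\mu_n$ be lotteries on $[0,\frac1{5K}]^m$ with $\sum_i\int y\,d\mu_i\le\frac14\one$. Then there is a lottery over feasible allocations in which agent $i$ has the marginal lottery $\mu_i/2$.
\end{lemma}

\begin{proof}
Let $\eta=1/(5K)$, and draw bundles $y_i\sim\mu_i$ independently. Let $F_i$ be the event that $\sum_{h\ne i}y_h\le(1-\eta)\one$. Since $y_{hj}/\eta\in[0,1]$, we have $\E\,e^{y_{hj}/\eta}\le\exp((e-1)\E y_{hj}/\eta)$. By Markov's inequality, for each good $j$,
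\[ \Pr\Bigl[\sum_{h\ne i}y_{hj}>1-\eta\Bigr]\le\exp\Bigl(\frac{e-1}{4\eta}-\frac{1-\eta}\eta\Bigr)\le e^{1-2.8K}\le2^{-K-1}\le\frac1{2m}. \]
Hence $\Pr[F_i]\ge1/2$.

Give agent $i$ the bundle $y_i$ if $F_i$ occurs and an independent coin of bias $1/(2\Pr[F_i])$ comes up heads. Otherwise give her nothing. She is served with probability exactly $1/2$, independently of $y_i$, so her marginal lottery is $\mu_i/2$. If any agent $i$ is served, then $\sum_hy_h\le(1-\eta)\one+y_i\le\one$. So the allocation is always feasible.
\end{proof}

\begin{theorem}\label{thm.main}
Suppose that entitlements are equal, disposal is free, and utility functions are nonnegative and vanish on the empty bundle. Suppose also that either
\begin{itemize}
\item[(a)] the goods are divisible and the utility functions are continuous and concave, or
\item[(b)] the goods are indivisible, each has at least $5K$ copies, and each agent receives at most one copy of each good.
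\end{itemize}
Then there is a mechanism that outputs a lottery over feasible allocations and that, in expected utility, is strategy-proof, envy-free and $435K^2$-efficient.
\end{theorem}

\begin{proof}
Put $\theta=1/(20K)$. In each case we choose a compact set $Y$ of bundles, and let $X$ be the set of nonnegative Borel measures on $Y$ of total mass at most $1$. This set is convex and weak-$*$ compact. The bids $u_i(x)=\int U_i\,dx$ are linear and continuous.

In case (a), run VM with
\[ Y=[0,\theta]^m,\qquad a(x)=\frac n\theta\int y\,dx,\qquad\text{and put }\mu_i=\bar x_i. \]
In case (b) one copy of good $j$ has rescaled size $1/q_j$. Run VM with
\[ Y=\prod_j\{0,1/q_j\},\qquad a(x)=n\int y\,dx,\qquad\text{and put }\mu_i=\theta\bar x_i. \]
In both cases $Y\subseteq[0,\frac1{5K}]^m$, and Theorem~\ref{thm.load} gives $\sum_i\int y\,d\mu_i\le4.5K\theta\,\one\le\frac14\one$. The mechanism outputs the lottery of Lemma~\ref{lem.round}.

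The marginal lottery of each agent $h$ is $c\,\bar x_h$, where $c=1/2$ in case (a) and $c=\theta/2$ in case (b). Its expected utility to agent $i$ is $c\,u_i(\bar x_h)$. Since $c$ is a constant, strategy-proofness and envy-freeness follow from Theorems~\ref{thm.sp} and~\ref{thm.ef}.

Now consider an alternative for $S$, with expected utilities $V'_i$. In case (a), let $g_i\in[0,1]^m$ be the expected bundle of agent $i$ in the alternative, and let $z_i$ be the unit mass at $\theta g_i$. By concavity,
\[ u_i(z_i)=U_i(\theta g_i)\ge\theta\,U_i(g_i)\ge\theta V'_i. \]
In case (b), let $z_i$ be her lottery in the alternative, so that $u_i(z_i)=V'_i$.

In both cases $\sum_{i\in S}w_i\,a(z_i)$ is the expected consumption of the alternative, which is at most $w(S)\one$. Theorem~\ref{thm.eff} then gives
\[ V_i=c\,u_i(\bar x_i)\ge\tfrac12\theta\gamma_iV'_i. \]
So \eqref{eq.eff} holds with $\alpha=8eK/\theta=160eK^2<435K^2$.
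\end{proof}

\section{The Non-Leontief Case with Equal Quotas}

Under the hypothesis that makes SG strategy-proof, and with equal quotas, a different mechanism has constant loss. For unit supplies it is the Strong Demand Matching mechanism of~\cite{CGG}, which was analyzed there for markets without quotas, with a guarantee that improves as every good becomes heavily demanded. After taking logarithms it is a minimum-price equilibrium. Its incentive properties and Lemma~\ref{lem.hall} are due in substance to Demange and Gale~\cite{DG} and Demange, Gale and Sotomayor~\cite{DGS}; we include proofs for completeness. The part of Theorem~\ref{thm.two} that we contribute is the factor $2$.

Choose units so that every quota is $1$, and assume $q_j\ge1$ for all $j$. Agents who bid $v_i=0$ receive nothing and are ignored. For prices $p\ge\one$, say that agent $i$ \textit{demands} the goods that maximize $v_{ij}/p_j$. Call $p$ \textit{admissible} if each agent can be matched to a good she demands, with at most $q_jp_j$ agents matched to each good $j$.

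The admissible vectors form a closed set containing $n\one$. The mechanism takes an admissible $p$ of minimum sum, together with such a matching. An agent matched to good $j$ receives $1/p_j$ units of it. This respects the quotas and the supplies.

For a set $L$ of goods, let $\Gamma(L)$ be the set of agents who demand some good of $L$ at $p$. Let $c_j$ be the largest integer strictly below $q_jp_j$, and let $c(L)=\sum_{j\in L}c_j$.

\begin{lemma}\label{lem.hall}
If $L$ is nonempty and $p_j>1$ for all $j\in L$, then $|\Gamma(L)|>c(L)$.
\end{lemma}

\begin{proof}
Let $L$ be a minimal counterexample. Take a nonempty $A\subseteq\Gamma(L)$, and let $L'$ be the set of goods in $L$ demanded by members of $A$. If $|A|>c(L')$, then $L'\ne L$ and
\[ |\Gamma(L\setminus L')|\le|\Gamma(L)|-|A|<c(L\setminus L'), \]
contrary to minimality. So by Hall's theorem, the agents of $\Gamma(L)$ can be matched to goods they demand in $L$, with at most $c_j$ agents on good $j$.

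Multiply the prices in $L$ by a common factor slightly below $1$. The agents of $\Gamma(L)$ still demand their newly matched goods. All other agents still demand their original goods, which lie outside $L$. The new prices are admissible and have a smaller sum, a contradiction.
\end{proof}

\begin{theorem}\label{thm.two}
In the non-Leontief case with equal quotas $r\le\min_jq_j$ and free disposal, this mechanism is envy-free and $2$-efficient. No coalition can make all of its members strictly better off by lying. In particular, the mechanism is strategy-proof.
\end{theorem}

\begin{proof}
Agent $i$ has utility $V_i=\max_jv_{ij}/p_j$, so she envies no one.

Let $L_0=\{j:p_j>1\}$. Since $q_j\ge1$, Lemma~\ref{lem.hall} gives
\[ \sum_jq_j(p_j-1)\le\sum_{j\in L_0}(q_jp_j-1)\le c(L_0)\le n. \]
Let $l'$ be an alternative for $S$. We may assume $v_i\ne0$ for all $i\in S$, since otherwise \eqref{eq.eff} is trivial. Then
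\[ \sum_{i\in S}\frac{v_i\cdot l'_i}{V_i}\le\sum_{i\in S}\sum_jp_jl'_{ij}\le|S|+\frac{|S|}n\sum_jq_j(p_j-1)\le2|S|. \]
The inequality of arithmetic and geometric means gives \eqref{eq.eff} with $\alpha=2$.

Suppose a nonempty coalition lies and all of its members gain. Let $p'$ be the resulting prices and let $L=\{j:p'_j<p_j\}$. An agent who gains must receive a good in $L$. So $L$ is nonempty, and $p_j>1$ on $L$. Every agent of $\Gamma(L)$ gains: a member of the coalition by assumption, and any other because a good she demanded has become cheaper. All of $\Gamma(L)$ is therefore matched into $L$ at $p'$. Good $j\in L$ takes at most $q_jp'_j<q_jp_j$ agents, so $|\Gamma(L)|\le c(L)$. This contradicts Lemma~\ref{lem.hall}.
\end{proof}

\section{Discussion}

We have not optimized the constants, and we do not know whether $O(\log^2m)$ is the right order. One logarithm comes from scaling down the consumption in Theorem~\ref{thm.load}. The other comes from the $K$ epochs that a share must survive in Lemma~\ref{lem.rich}. We have no lower bound that grows with $m$, so a constant may be attainable for all concave utilities.

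Our mechanisms rely on unallocated goods. Theorem~\ref{thm.fill} fills all quotas when there is a surplus, but says nothing when $\sum_ir_i=\sum_jq_j$ and everything must be allocated. That case is not settled here.

Two further properties of SG are recovered only in part. We prove a guarantee against lying coalitions only in the setting of Theorem~\ref{thm.two}. That guarantee covers coalitions of every size but, unlike the one in~\cite{SV}, it does not exclude lies that leave some members indifferent. Also, we prove polynomial running time only for the sampled rule of Theorem~\ref{thm.time}. It would be useful to have an explicit small set of seeds that works at every profile, and an efficient implementation of Theorem~\ref{thm.main}.

\begin{thebibliography}{99}

\bibitem{ACGH} R. Abebe, R. Cole, V. Gkatzelis and J. D. Hartline. A truthful cardinal mechanism for one-sided matching. In \textit{Proc. SODA}, 2020. arXiv:1903.07797.

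\bibitem{APTT} A. Archer, C. Papadimitriou, K. Talwar and \'E. Tardos. An approximate truthful mechanism for combinatorial auctions with single parameter agents. In \textit{Proc. SODA}, 2003.

\bibitem{AAP} B. Awerbuch, Y. Azar and S. Plotkin. Throughput-competitive on-line routing. In \textit{Proc. FOCS}, 1993.

\bibitem{AB} E. M. Azevedo and E. Budish. Strategy-proofness in the large. \textit{Review of Economic Studies} 86, 2019.

\bibitem{BM} A. Bogomolnaia and H. Moulin. A new solution to the random assignment problem. \textit{Journal of Economic Theory} 100, 2001.

\bibitem{Budish} E. Budish. The combinatorial assignment problem: approximate competitive equilibrium from equal incomes. \textit{Journal of Political Economy} 119, 2011.

\bibitem{CGG} R. Cole, V. Gkatzelis and G. Goel. Mechanism design for fair division: allocating divisible items without payments. In \textit{Proc. EC}, 2013. arXiv:1212.1522.

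\bibitem{DG} G. Demange and D. Gale. The strategy structure of two-sided matching markets. \textit{Econometrica} 53, 1985.

\bibitem{DGS} G. Demange, D. Gale and M. Sotomayor. Multi-item auctions. \textit{Journal of Political Economy} 94, 1986.

\bibitem{EEV} F. Echenique, A. Erlanson and A. Vakarova. Fairness and incentives in combinatorial assignment. arXiv:2611.31557, 2026.

\bibitem{GTV} J. Garg, Y. Tao and L. A. V\'egh. Tight efficiency bounds for the probabilistic serial and related mechanisms. arXiv:2507.03359, 2025.

\bibitem{DRF} A. Ghodsi, M. Zaharia, B. Hindman, A. Konwinski, S. Shenker and I. Stoica. Dominant resource fairness: fair allocation of multiple resource types. In \textit{Proc. NSDI}, 2011.

\bibitem{GHKSW} A. V. Goldberg, J. D. Hartline, A. R. Karlin, M. Saks and A. Wright. Competitive auctions. \textit{Games and Economic Behavior} 55, 2006.

\bibitem{HW} D. P. Helmbold and M. K. Warmuth. On weak learning. \textit{Journal of Computer and System Sciences} 50, 1995.

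\bibitem{HZ} A. Hylland and R. Zeckhauser. The efficient allocation of individuals to positions. \textit{Journal of Political Economy} 87, 1979.

\bibitem{KV} P. Krysta and B. V\"ocking. Online mechanism design (randomized rounding on the fly). In \textit{Proc. ICALP}, 2012.

\bibitem{NPV} T. Nguyen, A. Peivandi and R. Vohra. Assignment problems with complementarities. \textit{Journal of Economic Theory} 165, 2016.

\bibitem{SV} L. J. Schulman and V. V. Vazirani. Allocation of divisible goods under lexicographic preferences. In \textit{Proc. FSTTCS}, 2015. arXiv:1206.4366.

\bibitem{TV} T. Tr\"obst and V. V. Vazirani. Cardinal-utility matching markets: the quest for envy-freeness, Pareto-optimality, and efficient computability. In \textit{Proc. EC}, 2024. arXiv:2402.08851.

\bibitem{Varian} H. R. Varian. Equity, envy, and efficiency. \textit{Journal of Economic Theory} 9, 1974.

\bibitem{Zhou} L. Zhou. On a conjecture by Gale about one-sided matching problems. \textit{Journal of Economic Theory} 52, 1990.

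\end{thebibliography}

\end{document}
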